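# Un-regularizing along the path: approximate proximal point at a near-optimal rate for every spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated proximal point reductions minimize a $\mu$-strongly convex function through approximate minimizations of $\lambda$-regularized copies of it. They use about $\sqrt{\lambda/\mu}$ such minimizations per halving of the error. We show that, after an initial phase and up to logarithmic factors,
$$\min_k\big(k+\sqrt{\lambda/\mu_k}\big)$$
suffice, where $\mu_1\le\mu_2\le\cdots$ are the eigenvalues of any matrix with respect to which the function is strongly convex. The reduction knows neither the matrix nor its spectrum, and the function need not be differentiable.

The algorithm stops regularizing the directions in which it has already moved, and its analysis rests on a determinant inequality. We also prove that, for every spectrum, no deterministic reduction improves this rate by more than logarithmic factors.

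## 1 Introduction

Empirical risk minimization (ERM) asks for a minimizer of a sum of convex losses,
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\sum_{i=1}^n\psi_i(x).\tag{1}$$
Such problems are often badly conditioned, and they become much easier when a term $\frac\lambda2\|x-s\|^2$ is added. Frostig, Ge, Kakade and Sidford [1] turned this observation into a black-box reduction, the accelerated approximate proximal point algorithm (APPA). Their main theorem decreases the error of any $\mu$-strongly convex function by a factor $c$ with $O(\sqrt{\lambda/\mu}\log c)$ calls to an approximate minimizer of the regularized problem.

Poor conditioning may be confined to a few directions, for instance when a few features are nearly collinear. The two standard kinds of guarantee treat this situation differently:

1. Accelerated APPA and its successors [2, 3, 4] apply to all strongly convex functions. Their bounds charge as much for one weak direction as for $d$ of them.
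2. Conjugate gradient bounds use the whole spectrum and charge for a small eigenvalue only once [7, 8, 9]. They require a quadratic objective.

We give a reduction with both advantages. Call $f$ *$H$-strongly convex* if $f(x)-\frac12x^\top Hx$ is convex. For $H\succeq\mu I$ with eigenvalues $\mu_1\le\dots\le\mu_d$, put $\mu_k=\infty$ for $k>d$ and define
$$\rho=1+\frac\lambda\mu,\qquad \rho_k=1+\frac\lambda{\mu_k},\qquad U(c)=\min_{k\ge1}\,(k+\sqrt{\rho_k})(k+\log c).$$

**Theorem 1.1 (Deflated approximate proximal point).** *Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex and let $\lambda\ge2\mu$. There is a deterministic reduction that receives $x_0,\lambda,\mu$ and a budget $N$, accesses $f$ only through at most $N$ calls to a primal $(\rho,\lambda)$-oracle (Definition 1.3), and returns a point $x_1$ with the following property. For every $H\succeq\mu I$ such that $f$ is $H$-strongly convex, and every $c\ge2$,*
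$$\mathbb E f(x_1)-\min f\le\frac1c\,[f(x_0)-\min f]\tag{2}$$
*whenever*
$$N\ge C\min\big\{\sqrt\rho\,\log c,\ \ U(c)\log^7\rho\big\}.$$
*Here $C$ is an absolute constant.*

The first term in the minimum is the bound of [1], and the second is new. If, for example, a bounded number of eigenvalues lie below $\lambda$, the factor $\sqrt\rho$ becomes $\operatorname{polylog}\rho$. To state the lower bound, let
$$Q=\min_{k\ge1}\,(k+\sqrt{\rho_k}),\qquad R(c)=\min_{k\ge1}\sqrt{\rho_k}\,(k+\log c).$$

**Theorem 1.2 (Lower bound for every spectrum).** *Fix $\lambda$, $c\ge2$, and any $\mu_1\le\dots\le\mu_d$ for which $Q$ exceeds an absolute constant. Suppose a deterministic reduction achieves (2) for every $f$ that is $H$-strongly convex for some $H$ with these eigenvalues. Then in the worst case it makes*
$$\Omega\Big(R(c)+\frac{Q\log c}{\log Q}\Big)$$
*calls to the oracle with parameter $\lambda$. This holds even if the oracle is exact and the eigenvalues are known.*

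Since $U(c)\le Q^2+Q\log c$, the optimal long-run number of calls per halving is $Q$, up to logarithmic factors.

### 1.1 Formal setup

For a center $s\in\mathbb R^d$, define
$$f_s(x)=f(x)+\tfrac\lambda2\|x-s\|^2,\qquad M(s)=\min_xf_s(x),\qquad p(s)=\arg\min_xf_s(x).$$

**Definition 1.3.** A *primal $(C,\lambda)$-oracle* takes a center $s$ and a starting point $z$. It returns a possibly random point $\mathcal P(s,z)$ such that, conditionally on the past,
$$\mathbb Ef_s(\mathcal P(s,z))-M(s)\le\tfrac1C\,[f_s(z)-M(s)].$$

The definition in [1] is written with $z=s$. Its accelerated analysis, however, measures the initial error of each subproblem at the previous iterate, and we adopt the form used in that analysis.

Making $j$ calls with one center, each started at the preceding output, gives a $(C^j,\lambda)$-oracle $\mathcal P^j$. Our factor $C=\rho$ is less demanding than the factor $4(2\rho-1)^{3/2}$ required in [1], and four of our calls supply one of theirs.

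**Notation.** We write $f^*=\min f$ and $\|x\|_A^2=x^\top Ax$. The notation $\widetilde O$ hides powers of $\log\rho$ only, and never any dependence on $c$ or $d$. From Section 2 on, we divide $f$ by $\lambda$ and so assume $\lambda=1$. Note that $\rho\ge3$.

### 1.2 Running times and related work

| Method | Calls | Objective |
|---|---|---|
| APPA [1] | $\rho\log c$ | strongly convex |
| Accelerated APPA, Catalyst, RECAPP [1, 2, 4] | $\sqrt\rho\log c$ | strongly convex |
| Conjugate gradient on $M$, exact oracle [8] | $\min_k\sqrt{\rho_k}(k+\log c)$ | quadratic |
| **This work** | $\min_k(k+\sqrt{\rho_k})(k+\log c)$ | strongly convex |

*Table 1. Calls needed to reduce the error by a factor $c$, ignoring powers of $\log\rho$.*

**Approximate proximal point.** Accelerated proximal iteration is due to Güler [5]. Inexact versions include those of Monteiro and Svaiter [3], Frostig et al. [1], and Lin, Mairal and Harchaoui [2]. RECAPP [4] removes the logarithmic cost of accurate inner solves by means of a different error criterion. All of these keep the factor $\sqrt\rho$, which is unavoidable when only $\mu$ is taken into account [6].

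**Spectral bounds.** For quadratics, Winther [7] bounded the conjugate gradient error by products of eigenvalues, Axelsson and Lindskog [8] treated outlying eigenvalues, and Beckermann and Kuijlaars [9] treated eigenvalue distributions. Determinant potentials are also familiar from quasi-Newton theory [10], where superlinear convergence relies on continuity of the Hessian. Our determinant argument is in this tradition, but it uses only strong monotonicity of the gradient. Searching over the span of earlier steps appears in SESOP [11].

**Cutting planes.** Our inner solver uses a regularized form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [12]. Its log-determinant bound resembles that of the second-order perceptron [13]. Gladin, Alkousa and Gasnikov [14] nest an accelerated method inside a cutting-plane method on a known block of variables, so that the two costs multiply. The recent paper [15] uses regularized determinants to interpolate between accelerated and dimension-dependent rates. Gladin [16] adapts a cutting-plane method to low-dimensional structure in the gradients. In our setting the gradients need have no such structure, and the weak directions are unknown.

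**Lower bounds.** We use the resisting oracles of Nemirovski and Yudin [6]. Lemma 4.1 adapts their quadratic construction to a prescribed spectrum. Lemma 4.2 is a proximal counterpart of their finite-dimensional lower bound for strongly convex problems. We prove both in full.

### 1.3 Main results

Theorems 1.1 and 1.2 agree up to logarithmic factors in each of two cases:

- Some minimizer $k$ in $R(c)$ satisfies $k\le\sqrt{\rho_k}$. Then $U(c)\le2R(c)$, and general convex functions are essentially no harder than quadratics.
- We have $\log c\ge Q$. Then $U(c)\le2Q\log c$.

Outside these cases the bounds can differ by an additive $\widetilde O(Q^2)$, and we do not claim tightness. For the following spectra they agree at every accuracy.

**Corollary 1.4 (Power laws).** *Let $\mu_i=i^\beta\mu$ with $0<\beta\le2$, let $d\ge\rho^{1/\beta}$, and let $\rho$ be large. For every $c\ge2$, the optimal number of calls for a deterministic reduction is*
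$$\widetilde\Theta\Big(\sqrt\rho\,(\log c)^{1-\beta/2}+\rho^{1/(2+\beta)}\log c\Big).$$

*Proof.* We have $\rho_k\ge\rho k^{-\beta}$ for all $k$, and $\rho_k\le2\rho k^{-\beta}$ for $k\le\rho^{1/\beta}$. For the upper bound, take $k=\max\{1,\lfloor\min\{\log c,\rho^{1/(2+\beta)}\}\rfloor\}$. For the lower bound, use $Q\ge\rho^{1/(2+\beta)}$ and $k+\log c\ge k^{\beta/2}(\log c)^{1-\beta/2}$. ∎

At $\beta=2$, this replaces $\sqrt\rho\log c$ by $\sqrt\rho+\rho^{1/4}\log c$.

**Corollary 1.5 (ERM).** *Suppose each $\psi_i$ in (1) is convex and $L$-smooth, and $F$ is $H$-strongly convex with $H\succeq\mu I$. The expected error can be reduced by a factor $c$ with*
$$\widetilde O\Big(n\min_k\big(k+\sqrt{L/\mu_k}\big)(k+\log c)\Big)$$
*component gradients.*

*Proof.* Take $\lambda=2\mu+L$, so that $\rho_k\le3+L/\mu_k$. Each regularized problem is a $\lambda$-strongly convex average of $n$ convex, $(nL+\lambda)$-smooth functions. SVRG [17] is therefore a primal $(\rho,\lambda)$-oracle using $O(n\log\rho)$ gradients. ∎

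In the same normalization, the optimal bound in terms of $\mu$ alone is $O(n(1+\sqrt{L/\mu})\log c)$ [18, 19].

### 1.4 Paper organization

Section 2 presents the outer algorithm and proves Theorem 1.1, given an inner step. Section 3 constructs that step. Section 4 proves Theorem 1.2, and Section 5 accounts for computation outside the oracle. Appendix A contains two technical lemmas.

## 2 Deflated APPA

We describe what the oracle provides (Section 2.1), state the algorithm (Section 2.2), and analyze it (Section 2.3).

### 2.1 Partially regularized oracles

We work with the Moreau envelope $M$. By Lemma A.1, it is $1$-smooth, has minimum $f^*$, and is $K$-strongly convex for a matrix $K$ with eigenvalues $1/\rho_1,\dots,1/\rho_d$. In particular,
$$\tfrac12\|\nabla M(y)\|^2\le M(y)-f^*\le\tfrac\rho2\|\nabla M(y)\|^2.\tag{3}$$

The algorithm keeps an iterate $y$ for $M$ and a starting point $z$ for the oracle. We measure this pair by
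$$\xi=f_y(z)-M(y),\qquad\mathcal E=f_y(z)-f^*=M(y)-f^*+\xi.$$
Always $f(z)-f^*\le\mathcal E$, with equality when $y=z$. A superscript $+$ marks a quantity after one step.

Given a subspace $W$, let $\Pi$ be the orthogonal projector onto $W^\perp$. The inner problem regularizes only the directions orthogonal to $W$:
$$\phi(u)=M(u)+\tfrac\nu2\|\Pi(u-y)\|^2.\tag{4}$$

**Lemma 2.1 (Inner step).** *Let $1/(16\rho)\le\nu\le1/8$, $1\le m\le\rho^5$ and $\dim W\le m$. There is a procedure $\mathrm{Step}(y,z,W)$ that makes $O((m\log\rho+\nu^{-1/2})\log^2\rho)$ oracle calls and returns $(y^+,z^+)$ with*
$$\mathbb E\big[\|\nabla\phi(y^+)\|^2+\xi^+\big]\le\rho^{-8}\mathcal E.$$

Section 3 proves this lemma.

### 2.2 Algorithm

> **Algorithm 1: Deflated APPA**
>
> **Input:** a pair $(y,z)$, an integer $k\in[1,2\rho]$, and $r\in[1,2\rho]$.
>
> Set $\nu=1/(8r)$ and $m=\lceil8k\log_2\rho\rceil$. Repeat the following *epoch*:
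> 1. Set $W\gets\{0\}$.
> 2. Repeat $m$ times:
>    - $(y^+,z^+)\gets\mathrm{Step}(y,z,W)$;
>    - $W\gets W+\operatorname{span}\{y^+-y\}$;
>    - $(y,z)\gets(y^+,z^+)$.
>
> **Output:** the current $z$.

**Lemma 2.2 (Contraction in Deflated APPA).** *For any inputs $k$ and $r$, no step increases $\mathbb E\mathcal E$. If $r\ge\rho_k$, each epoch multiplies $\mathbb E\mathcal E$ by at most $2^{-m/2}$.*

Thus $m+2\log_2c$ steps suffice to gain a factor $c$, and Lemma 2.1 gives the following bound.

**Theorem 2.3 (Un-regularizing in Deflated APPA).** *If $r\ge\rho_k$, Algorithm 1 started at $(x_0,x_0)$ achieves (2) within*
$$O\big((k\log^2\rho+\sqrt r)\,(k\log\rho+\log c)\log^2\rho\big)$$
*oracle calls.*

Since wrong parameters do no harm, we can try all of them in turn.

*Proof of Theorem 1.1.* By the main theorem of [1], a block of $O(\sqrt\rho)$ calls halves the expected error of any starting point. Run as many such blocks as fit in half the budget, and call the result $x$.

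Split the other half equally among the $O(\log^2\rho)$ pairs $(k,r)$ of powers of two in $[1,2\rho]$. Starting from $(x,x)$, run Algorithm 1 for each pair, for as many steps as fit in its share. Pass $(y,z)$ from each run to the next. By Lemma 2.2, no run increases $\mathbb E\mathcal E$, so the first bound in the theorem holds.

Let $k^*$ attain $U(c)$. Comparison with $k=1$ shows that $k^*\le\sqrt\rho$. Hence one of the pairs has $k^*\le k\le2k^*$ and $\rho_{k^*}\le r\le2\rho_{k^*}$. If $N\ge CU(c)\log^7\rho$, its share covers the cost in Theorem 2.3, and that run divides $\mathbb E\mathcal E$ by at least $c$. ∎

### 2.3 Analysis

The function $\phi$ is strongly convex with respect to
$$A=K+\nu\Pi,\qquad\rho^{-1}I\preceq A\preceq2I.$$
This matrix is unknown to the algorithm, and it decreases as $W$ grows. Define
$$\gamma=\|\nabla M(y)\|_{A^{-1}},\qquad q=\frac{\det A}{\det A^+}\ge1.$$
We first show that an accurate step either shrinks $\gamma$ or shrinks the determinant. We then bound the total decrease of the determinant.

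**Lemma 2.4 (Gradient versus determinant).** *For every $y^+$,*
$$\gamma^+\le(q-1)\gamma+q\sqrt\rho\,\|\nabla\phi(y^+)\|.$$

*Proof.* Write $s=y^+-y$ and $h=\nabla\phi(y^+)$, so that $\nabla M(y^+)=h-\nu\Pi s$. Since $\nabla\phi(y)=\nabla M(y)$, strong convexity gives $\|s\|_A^2\le\langle h-\nabla M(y),s\rangle$. Hence
$$\|s\|_A\le\gamma+\sqrt\rho\,\|h\|.$$

If $\Pi s=0$, then $q=1$ and $\nabla M(y^+)=h$, and the claim holds. Otherwise let $w=\Pi s/\|\Pi s\|$. Then $A=A^++\nu ww^\top$, and the matrix determinant lemma gives
$$q-1=\nu\|w\|_{(A^+)^{-1}}^2.$$
Because $\Pi s=\langle w,s\rangle w$, the Cauchy–Schwarz inequality yields
$$\|\nu\Pi s\|_{(A^+)^{-1}}\le\nu\|w\|^2_{(A^+)^{-1}}\|s\|_{A^+}\le(q-1)\|s\|_A.$$
Adding $\|h\|_{(A^+)^{-1}}\le\sqrt\rho\,\|h\|$ completes the proof. ∎

**Lemma 2.5 (Total decrease of the determinant).** *If $r\ge\rho_k$, the ratios $q_1,\dots,q_m$ of an epoch always satisfy $\prod_tq_t\le\rho^{k-1}(9/8)^m$.*

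*Proof.* The epoch starts with $A_0=K+\nu I$. It ends with $A_m=A_0-\nu ZZ^\top$, where the $m'\le m$ columns of $Z$ are an orthonormal basis of the final $W$. Therefore
$$\frac{\det A_m}{\det A_0}=\det\big(Z^\top(I-\nu A_0^{-1})Z\big).$$
The eigenvalues of $I-\nu A_0^{-1}$, in increasing order, are $(1+\nu\rho_i)^{-1}$. Cauchy interlacing gives
$$\prod_tq_t\le\prod_{i\le m'}(1+\nu\rho_i).$$
A factor with $i<k$ is at most $1+\rho/8\le\rho$. Every other factor is at most $1+\nu r=9/8$. ∎

*Proof of Lemma 2.2.* One-step expectations below are conditional on the past. The function $\phi$ is $2$-smooth and $\rho^{-1}$-strongly convex, so
$$M(y^+)\le\phi(y^+)\le\min\phi+\tfrac\rho2\|\nabla\phi(y^+)\|^2,\qquad\min\phi\le M(y)-\tfrac14\|\nabla M(y)\|^2.$$
With (3) and Lemma 2.1, this gives
$$\mathbb E\mathcal E^+\le\Big(1-\frac1{2\rho}+\rho^{-7}\Big)\mathcal E\le\mathcal E.$$

For the second claim, let $V=\gamma^2+\xi$. By (3), $\mathcal E\le\rho V$ and $V\le2\rho\mathcal E$. Square the inequality of Lemma 2.4 and use $(q-1)/q^2\le1/4$ to obtain
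$$q^{-4}V^+\le\tfrac18\gamma^2+2\rho\|\nabla\phi(y^+)\|^2+\xi^+.$$
Lemma 2.1 now gives $\mathbb E[q^{-4}V^+]\le(\frac18+2\rho^{-6})V\le V/4$. Over an epoch,
$$\mathbb E\Big[V_m\prod_tq_t^{-4}\Big]\le4^{-m}V_0.$$
Lemma 2.5 holds for every outcome, and $(9/8)^4<2$. Thus $\mathbb EV_m\le2^{-m}\rho^{4k-4}V_0$, and
$$\mathbb E\mathcal E_m\le2^{-m}\rho^{4k}\mathcal E_0\le2^{-m/2}\mathcal E_0.\qquad∎$$

## 3 Inner minimization

Problem (4) has at most $m$ directions without regularization. Nesting an accelerated method inside a cutting-plane method would cost about $m\nu^{-1/2}$ gradients. We run a single cutting-plane procedure on all directions, which makes the two costs add.

### 3.1 Regularized cutting planes

The following tool is proved in Appendix A.

**Lemma 3.1.** *Given $o\in\mathbb R^d$, $\Sigma\succ0$ and $\Lambda\ge1$, there is a deterministic procedure that in round $t$ proposes a point $v_t$ and receives an arbitrary vector $a_t$. It halts after $T\le12\Lambda$ rounds, and:*

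1. *$\|v_t-o\|^2_{\Sigma^{-1}}\le\Lambda+1$ for all $t$.*
2. *Any $u$ with $\langle a_t,v_t-u\rangle\ge1$ for all $t\le T$ satisfies*
$$\|u-o\|^2_{\Sigma^{-1}}+\log\det(I+X^\top\Sigma X)>\Lambda,\qquad X=[a_1\ \cdots\ a_T].$$

### 3.2 Algorithm

Let $u^*$ minimize $\phi$, and write $\phi^*=\phi(u^*)$. Set
$$\Lambda=2+146\,\nu^{-1/2}+m\log(1+144\rho)=\rho^{O(1)}.$$

> **Algorithm 2: Halving the inner error**
>
> **Input:** $x_1$ and $\Delta>0$, intended to satisfy $\phi(x_1)-\phi^*\le\Delta$.
>
> Start the procedure of Lemma 3.1 with $o=x_1$ and $\Sigma=\Delta\big(\rho(I-\Pi)+\nu^{-1/2}\Pi\big)$. For each proposal $v_t$:
> 1. Bisect the segment from $x_t$ to $v_t$ a total of $J$ times. Keep the half nearer $v_t$ if the estimated derivative at the midpoint, in direction $v_t-x_t$, is nonpositive. Otherwise keep the other half.
> 2. Let $u_t$ be the final endpoint nearer $x_t$, and obtain an estimate $g_t$ of $\nabla\phi(u_t)$.
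> 3. Set $x_{t+1}=u_t-g_t/2$ and reply with $a_t=4g_t/\Delta$.
>
> **Output:** $x_{T+1}$.

The number $J=O(\log\rho)$ is fixed below. Given $G>0$, let $\mathrm{Solve}(y,G)$ be the following routine. It starts from $y$ with $\Delta=\rho G^2/2$. It then repeatedly applies Algorithm 2 and halves $\Delta$, until $\Delta\le\rho^{-12}G^2/4$. Whatever answers it receives, it makes $O(\Lambda\log^2\rho)$ gradient queries.

**Lemma 3.2.** *There is an absolute constant $b\ge1$ with the following property. Suppose $\|\nabla\phi(y)\|\le G$ and every gradient estimate has error at most $\eta=\rho^{-b}G$. Then $\mathrm{Solve}(y,G)$ returns $u$ with $\|\nabla\phi(u)\|\le\rho^{-6}G$. All its queries, and $u$ itself, lie within distance $\rho^bG$ of $y$.*

The procedure $\mathrm{Step}(y,z,W)$ uses the estimates
$$\widetilde\nabla\phi(s)=s-\mathcal P^j(s,z)+\nu\Pi(s-y),$$
where $j$ is a sufficiently large absolute constant. It proceeds as follows:

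1. Set $G=2\|\widetilde\nabla\phi(y)\|$.
2. Set $y^+=\mathrm{Solve}(y,G)$. If $G=0$, or if a query or the output would lie farther than $\rho^bG$ from $y$, abandon the run and set $y^+=y$.
3. Set $z^+=\mathcal P^j(y^+,z)$.

### 3.3 Analysis

*Proof of Lemma 3.2.* Initially $\phi(y)-\phi^*\le\rho G^2/2$. We show that Algorithm 2 turns error at most $\Delta$ into error at most $\Delta/2$. The gradient bound then follows from $\|\nabla\phi\|^2\le4(\phi-\phi^*)$.

Put
$$\tau=\frac\Delta{400\Lambda},\qquad D=5\sqrt{\rho\Delta\Lambda},\qquad J=\lceil\log_2(16D^2/\tau)\rceil.$$
The ratio $\Delta/G^2$ stays between fixed powers of $\rho$. So an absolute constant $b$ ensures $4D\eta\le\tau$, $\eta^2\le\tau$ and $D+\rho G\le\rho^bG$.

*Line search.* Assume inductively that $\phi(x_t)-\phi^*\le2\Delta$. Since $\Sigma\preceq4\rho\Delta I$, strong convexity and Lemma 3.1(1) place both $x_t$ and $v_t$ within distance $D$ of $u^*$. Let $\chi(\theta)=\phi(x_t+\theta(v_t-x_t))$. On $[0,1]$, the derivative $\chi'$ is $8D^2$-Lipschitz and bounded in absolute value by $4D^2$. It is observed with error at most $2D\eta$.

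Let $[\theta,\theta+2^{-J}]$ be the final interval. At its left end, either $\theta=0$ or $\chi'(\theta)\le2D\eta$. At its right end, either $\theta+2^{-J}=1$ or $\chi'(\theta+2^{-J})\ge-2D\eta$. Convexity and the bounds above give
$$\phi(u_t)\le\phi(x_t)+\tau,\qquad\langle\nabla\phi(u_t),v_t-u_t\rangle=(1-\theta)\chi'(\theta)\ge-\tau.\tag{5}$$

*Descent.* By $2$-smoothness,
$$\phi(x_{t+1})\le\phi(u_t)-\tfrac14\|\nabla\phi(u_t)\|^2+\tfrac14\eta^2\le\phi(u_t)-\tfrac18\|g_t\|^2+\tau.\tag{6}$$
The errors in (5) and (6) add up to at most $2\tau T\le\Delta/16$. This closes the induction. It also proves the claim about the location of the queries and the output, since $\|y-u^*\|\le\rho G$. Summing over $t$ gives $\sum_t\|g_t\|^2\le9\Delta$, and so $\sum_t\|a_t\|^2\le144/\Delta$.

*Progress.* Suppose $\phi(x_{T+1})-\phi^*>\Delta/2$. Then (5) and (6) imply $\phi(u_t)-\phi^*\ge7\Delta/16$ for every $t$. By convexity and (5),
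$$\langle g_t,v_t-u^*\rangle\ge\phi(u_t)-\phi^*-\tau-\eta D\ge\Delta/4.$$
Hence Lemma 3.1(2) applies to $u^*$.

Strong convexity gives $\|u^*-x_1\|^2\le2\rho\Delta$ and $\|\Pi(u^*-x_1)\|^2\le2\Delta/\nu$. Therefore
$$\|u^*-x_1\|_{\Sigma^{-1}}^2\le2+2\nu^{-1/2}.$$
For $Y_1\succeq I$ and $Y_2\succeq0$, concavity gives $\log\det(Y_1+Y_2)\le\log\det Y_1+\operatorname{tr}Y_2$. Since $I-\Pi$ has rank at most $m$,
$$\begin{aligned}\log\det(I+X^\top\Sigma X)&\le\log\det\big(I+\Delta\rho X^\top(I-\Pi)X\big)+\Delta\nu^{-1/2}\operatorname{tr}(X^\top\Pi X)\\&\le m\log(1+144\rho)+144\,\nu^{-1/2}.\end{aligned}$$
The last two bounds sum to $\Lambda$, contradicting Lemma 3.1(2). ∎

It remains to pass from bounded errors to an oracle that is accurate only in expectation.

*Proof of Lemma 2.1.* The number of calls is $O(j\Lambda\log^2\rho)$, as claimed. For any center $s$,
$$f_s(z)-M(s)\le2\mathcal E+\|s-y\|^2.\tag{7}$$
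The error of $\widetilde\nabla\phi(s)$ is $p(s)-\mathcal P^j(s,z)$. Its squared norm is at most $2[f_s(\mathcal P^j(s,z))-M(s)]$, because $f_s$ is $1$-strongly convex.

The first estimate has mean squared error at most $2\xi\le2\mathcal E$. Also $\|\nabla M(y)\|^2\le2\mathcal E$, so $\mathbb EG^2\le32\mathcal E$. Every later center is within $\rho^bG$ of $y$. By (7), each use of $\mathcal P^j$ contributes expected suboptimality at most $\rho^{-j}(2+32\rho^{2b})\mathcal E$.

Let $e$ be the largest gradient error in the step, and bound $e^2$ by the sum of all squared errors. There are $\rho^{O(1)}$ terms, so an absolute constant $j$ ensures
$$\mathbb E[16\rho^{4b}e^2+\xi^+]\le\rho^{-12}\mathcal E.$$

If $G>0$ and $e\le\rho^{-b}G$, then $\|\nabla\phi(y)\|\le G/2+e\le G$. By Lemma 3.2, the run is not abandoned and $\|\nabla\phi(y^+)\|\le\rho^{-6}G$. Otherwise $G\le\rho^be$, and smoothness gives
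$$\|\nabla\phi(y^+)\|\le G/2+e+2\rho^bG\le4\rho^{2b}e.$$
In both cases $\|\nabla\phi(y^+)\|^2\le\rho^{-12}G^2+16\rho^{4b}e^2$. The expectation in the lemma is thus at most $33\rho^{-12}\mathcal E\le\rho^{-8}\mathcal E$. ∎

## 4 Lower bounds

In this section the oracle returns $p(s)$ exactly, $x_0=0$, and $N$ is the worst-case number of calls of a reduction as in Theorem 1.2. We treat the output as query number $N+1$. The letter $n$ denotes the dimension of a construction.

### 4.1 Quadratic instances

**Lemma 4.1.** *If $R(c)\ge48\log c$, then $N+1>R(c)/480$.*

*Proof.* Put $\ell=\log c$, $R=R(c)$, $n=\lfloor R/12\rfloor$ and $\zeta=1-\ell/n$. Then $n\ge R/24\ge2\ell$, so $\zeta\ge1/2$. Taking $k=d+1$ gives $R\le d+1+\ell$, so $d\ge R/2\ge6n$.

*The instance.* Define $B$ on $\mathbb R^n$ by $(Bx)_i=x_i-\zeta x_{i+1}$, with $x_{n+1}=0$. Let $S=B^\top B/16\preceq I/4$. Expanding the squares gives
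$$\|Bx\|^2\ge\zeta\sum_{i=1}^n(x_i-x_{i+1})^2+(1-\zeta)^2\|x\|^2.$$
The quadratic form in the sum has eigenvalues $4\sin^2\frac{(2k-1)\pi}{4n+2}\ge\frac{4k^2}{9n^2}$. So the $k$th smallest eigenvalue of $S$ is at least
$$\frac{(k+\ell)^2}{144n^2}\ge\frac{(k+\ell)^2}{R^2}\ge\frac1{\rho_k}.$$

Embed $\mathbb R^n$ in $\mathbb R^d$ by orthonormal vectors $u_1,\dots,u_n$, to be chosen. Let $\Gamma$ equal $S(I-S)^{-1}$ on their span and $\mu_dI$ on its orthogonal complement. Then $\Gamma$ dominates a matrix with eigenvalues $\mu_1,\dots,\mu_d$. Define $x^*$ in the span by $Bx^*=(1,\zeta,\dots,\zeta^{n-1})$, and let
$$f(x)=\tfrac12\|x-x^*\|_\Gamma^2.$$

*The oracle.* We have $Sx^*=u_1/16$. So $p(s)=s-Ss+u_1/16$ on the span, and $p$ is a fixed multiple of the identity on the complement. Fix $u_1$. After query $s_t$, choose $u_{t+1}$ orthogonal to all earlier $u_i$ and all queries so far. Choose the vectors that remain at the end in the same way. Since $S$ is tridiagonal, $p(s_t)$ depends only on $u_1,\dots,u_{t+1}$, so the answers are consistent.

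*The error.* Suppose $t=N+1\le n/20$. The output is orthogonal to $u_i$ for all $i>t$. On the span we have $S\preceq\Gamma\preceq\frac43S$. The ratio of final to initial error is therefore at least
$$\frac34\cdot\frac{\sum_{i=t}^{n-1}\zeta^{2i}}{\sum_{i=0}^{n-1}\zeta^{2i}}\ge\frac34\,\zeta^{2t}\Big(1-\frac tn\Big)\ge0.7\,c^{-1/5}>\frac1c,$$
where we used $\zeta\ge e^{-2\ell/n}$. This contradicts (2), so $N+1>n/20\ge R/480$. ∎

### 4.2 Nested instances

A quadratic can be learned in finitely many calls. To bound the long-run rate, we repeatedly insert a new hard problem near the current minimizer.

**Lemma 4.2.** *If $Q\ge64$ and $c\ge Q^8$, then $N=\Omega(Q\log c/\log Q)$.*

*Proof.* Let $n=\lfloor Q/2\rfloor$. Since $Q\le d+2$, we have $n\le d$. Also $\sqrt{\rho_n}\ge Q-n\ge n$, so $\mu_n\le\sigma:=2/n^2$. It suffices to build a $\sigma$-strongly convex function on $\mathbb R^n$ and add $\frac{\mu_d}2\|\cdot\|^2$ in the remaining coordinates.

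We modify $f$ only by taking maxima with $\sigma$-strongly convex functions, and we never change its value at an earlier answer. Each earlier answer therefore remains an exact proximal point.

The construction runs in phases of $T=\lfloor n/8\rfloor$ queries. A phase starts with a paraboloid $\pi(x)=a+\frac\sigma2\|x-o\|^2$ and a slope $G>0$ such that:

- **(I1)** $f(p)\ge\pi(p)+G\|p-o\|$ at every earlier answer $p$.
- **(I2)** $f(x)\le\pi(x)-G^2/\sigma$ whenever $\|x-o\|\le G/\sigma$.

Initially $o=0$, $a=0$, $G=1$ and $f=\pi-1/\sigma$.

*One phase.* First replace $f$ by its maximum with $\pi+G\|\cdot-o\|-2G^2/\sigma$. This preserves (I2).

On query $s_t$, let $\hat p$ be the proximal point of $\max\{f,\pi-2tG^2\}$ at $s_t$. Choose a unit vector $u_t$ orthogonal to $\hat p-o$, and to $u_i$ and $p_i-o$ for all $i<t$ in this phase. Put
$$h_t(x)=G\langle u_t,x-o\rangle-2tG^2.$$
Replace $f$ by $\max\{f,\pi+h_t\}$, and answer with its proximal point $p_t$.

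The functions that define $\hat p$ and $p_t$ differ at any $x$ by at most $G\|x-\hat p\|$. Strong convexity of the proximal objective gives $\frac12\|p_t-\hat p\|^2\le G\|p_t-\hat p\|$, so $\|p_t-\hat p\|\le2G$. Hence
$$f(p_t)\ge\pi(p_t)-2(t+1)G^2.\tag{8}$$
After $T$ queries, add two more pieces $\pi+h_{T+1}$ and $\pi+h_{T+2}$. Their directions are orthogonal to all earlier $u_i$ and $p_i-o$ of the phase.

For $i>t$ we have $h_i(p_t)=-2iG^2$, so by (8) later pieces leave $f(p_t)$ unchanged. Every piece of the phase lies below $\pi+G\|\cdot-o\|$, so by (I1) the values at older answers are unchanged too.

*The new minimizer.* Let $T'=T+2$, so that $T'\ge6$ and $\sigma T'^2\le1/2$. The weights
$$w_t=\frac1{T'}+\sigma(T'+1-2t),\qquad1\le t\le T',$$
sum to one and lie in $[\frac1{2T'},\frac3{2T'}]$. In particular $\|w\|\le1/2$. Define
$$\bar h=\sum_tw_th_t,\qquad o'=o-\frac G\sigma\sum_tw_tu_t,\qquad e=f-\pi-\bar h.$$
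The paraboloid $\pi+\bar h$ is centered at $o'$, and
$$\|o'-o\|\le\frac G{2\sigma},\qquad\bar h(x)\le\frac G2\|x-o\|-2G^2.\tag{9}$$

The function $e$ is convex and nonnegative. At $o'$, all the $h_t$ take the same value, which is at least $-G^2/\sigma$. By (I2), $e(o')=0$. Thus $o'$ minimizes $f$, and $f-f^*\ge e$.

On the ball in (I2), both $f-\pi$ and $-\bar h$ are at most $G^2/\sigma$. Convexity then gives
$$e(x)\le4G\|x-o'\|\qquad\text{for }\|x-o'\|\le G/(2\sigma).\tag{10}$$

Every answer $p$ given so far satisfies
$$e(p)\ge G^2/n.\tag{11}$$
For an answer of this phase, (8) gives $e(p)\ge w_{T'}(f-\pi-h_{T'})(p)\ge2w_{T'}G^2$. For an older answer, use (I1) and (9).

The first piece of the phase and (9) give $e(x)\ge\frac G2\|x-o'\|-3G^2/\sigma$ for all $x$. Together with (11), this yields
$$\|p-o'\|\le4n^3e(p)/G\qquad\text{at every answer }p.\tag{12}$$

*The next phase.* Set $\pi'=\pi+\bar h+G^2/(2n)$ and $G'=G/n^4$. By (11) and (12),
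$$f(p)-\pi'(p)\ge e(p)/2\ge G'\|p-o'\|,$$
which is (I1). For $\|x-o'\|\le G'/\sigma$, inequality (10) gives
$$f(x)-\pi'(x)\le\frac{2G^2}{n^2}-\frac{G^2}{2n}\le-\frac{G'^2}\sigma,$$
which is (I2).

*Counting.* By (9), $\pi'+G'\|\cdot-o'\|\le\pi+G\|\cdot-o\|$. So $f(x)\le\frac\sigma2\|x\|^2+\|x\|$ throughout the construction. Also $f\ge-1/\sigma$, so the initial error is at most $n^2$.

Let $j=\lfloor\log c/(8\log n)\rfloor\ge1$, and suppose $N+1\le jT$. Complete $j$ phases, using dummy queries if necessary. The value at the output is at least the value at its proximal point, so by (11) its error is at least $n^{-8j+7}$. The error ratio then exceeds $n^{-8j}\ge1/c$, contradicting (2). Hence $N\ge jT$. ∎

*Proof of Theorem 1.2.* Note that $R(c)\ge Q/2$. If both lemmas apply, we are done.

If $R(c)<48\log c$, then $\log c>Q/96\ge8\log Q$ for large $Q$. So Lemma 4.2 applies, and its bound is also $\Omega(R(c))$.

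In the remaining case Lemma 4.1 applies and $c<Q^8$. Then $Q\log c/\log Q\le8Q\le16R(c)$. ∎

## 5 Implementation

**Work outside the oracle.** Each round of Lemma 3.1 solves a convex program in $O(\Lambda^2)$ variables to constant accuracy. Projections and changes of basis take $O(d\Lambda)$ operations. Algorithm 1 therefore uses $O(d\Lambda)+\operatorname{poly}(\Lambda)$ real arithmetic operations per oracle call, where $\Lambda=\widetilde O(k+\sqrt r)$. The reduction of Theorem 1.1 uses $d\operatorname{poly}(N)$ operations in total.

This exceeds the $O(d)$ overhead per call of Accelerated APPA. Fewer calls translate into less time when the oracle is the dominant cost, as in ERM with many samples. We have not optimized the logarithmic factors, and we report no experiments.

**Oracles started at the center.** The starting point enters the proof of Lemma 2.1 only through the bound on the initial error of each call. Suppose the normalized $f$ is $L$-smooth, with minimizer $x^*$. Then
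$$f_s(s)-M(s)\le\tfrac L2\|s-x^*\|^2\le\tfrac{3L}2\big(2\rho\mathcal E+\|s-y\|^2\big),$$
which can replace (7). So for smooth $f$, Theorem 2.3 also holds for an oracle that always starts at its center and reduces the error by a factor $(1+L)\rho^{O(1)}$.

## Appendix A: Technical lemmas

**Lemma A.1 (Moreau envelope).** *Let $\lambda=1$ and let $f$ be $H$-strongly convex. Then $M$ is $1$-smooth, $\nabla M(s)=s-p(s)$, and $\min M=f^*$. Moreover, $M$ is $K$-strongly convex for $K=(I+H^{-1})^{-1}$.*

*Proof.* The first three properties are standard. For two centers, let $\delta s$, $\delta p$ and $\delta g=\delta s-\delta p$ be the differences of the centers, proximal points and gradients. Since $\nabla M(s)\in\partial f(p(s))$, we have $\langle\delta g,\delta p\rangle\ge\|\delta p\|_H^2$. Hence
$$\langle\delta g,\delta s\rangle\ge\|\delta s-\delta p\|^2+\|\delta p\|_H^2\ge\|\delta s\|_K^2,$$
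where the last step minimizes over $\delta p$. ∎

*Proof of Lemma 3.1.* An affine change of variables reduces to $o=0$ and $\Sigma=I$. For $S\succ0$, define
$$\Psi(v,S)=\|v\|^2+\operatorname{tr}S-d-\log\det S\ \ge\ \|v\|^2.$$
Call $(v,S)$ feasible in round $t$ if
$$\|a_i\|_S\le\langle a_i,v_i-v\rangle\qquad\text{for all }i<t.$$
Let $\Phi_t\in[0,\infty]$ be the infimum of $\Psi$ over feasible pairs.

In round $t$, the procedure does one of two things. Either it finds a feasible pair with
$$\Psi(v_t,S_t)\le\min\{\Phi_t,\Lambda\}+1/50$$
and proposes $v_t$, or it establishes $\Phi_t>\Lambda$ and halts. It also halts on receiving $a_t=0$, in which case (2) is vacuous. Property (1) is immediate.

*Property (2).* Let $u$ satisfy the hypothesis and put $S=(I+XX^\top)^{-1}$. Then $\|a_i\|_S\le1$ for all $i$, so $(u,S)$ is feasible in round $T+1$. Since $\operatorname{tr}S\le d$,
$$\Lambda<\Phi_{T+1}\le\|u\|^2+\log\det(I+X^\top X).$$

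*Number of rounds.* Let $a_t\ne0$ and let $(v',S')$ be feasible in round $t+1$. By simultaneous diagonalization, write $S_t=CC^\top$ and $S'=CD^2C^\top$ with $D$ positive diagonal. Set
$$\bar v=\frac{v_t+v'}2,\qquad h=\frac{v_t-v'}2,\qquad S^\circ=CDC^\top,$$
and consider the two matrices
$$S^{(1)}=S^\circ+hh^\top,\qquad S^{(2)}=\tfrac14C(I+D)^2C^\top.$$

Both pairs $(\bar v,S^{(l)})$ are feasible in round $t$. To see this, fix $i<t$, and let $\alpha$ and $\alpha'$ be the right-hand sides of constraint $i$ at $v_t$ and $v'$. Then $\|C^\top a_i\|\le\alpha$ and $\|DC^\top a_i\|\le\alpha'$, so
$$\|a_i\|^2_{S^{(1)}}\le\alpha\alpha'+\frac{(\alpha-\alpha')^2}4=\Big(\frac{\alpha+\alpha'}2\Big)^2,\qquad\|a_i\|_{S^{(2)}}\le\frac{\alpha+\alpha'}2.$$

Both matrices are at most $\frac12(S_t+S')+hh^\top$. Moreover, $\|\bar v\|^2+\|h\|^2$ is the average of $\|v_t\|^2$ and $\|v'\|^2$, and $\log\det S^\circ$ is the average of $\log\det S_t$ and $\log\det S'$. Therefore, for $l=1,2$,
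$$\Phi_t\le\frac{\Psi(v_t,S_t)+\Psi(v',S')}2-\log\frac{\det S^{(l)}}{\det S^\circ}.$$

If some $D_{ii}\le1/3$, then
$$\frac{\det S^{(2)}}{\det S^\circ}=\prod_i\frac{(1+D_{ii})^2}{4D_{ii}}\ge\frac43.$$
Otherwise $S^\circ\preceq3S'$. The new constraint reads $\|a_t\|_{S'}\le2\langle a_t,h\rangle$, which forces $\|h\|_{(S')^{-1}}\ge1/2$. In this case
$$\frac{\det S^{(1)}}{\det S^\circ}=1+\|h\|^2_{(S^\circ)^{-1}}\ge\frac{13}{12}.$$
In either case,
$$\Phi_{t+1}\ge\Phi_t-\tfrac1{50}+2\log\tfrac{13}{12}\ge\Phi_t+\tfrac1{10}.$$
A proposal in round $T$ requires $\Phi_T\le\Lambda+1/50$. Since $\Phi_1=0$, we get $T\le12\Lambda$.

*Computation.* In the variables $(v,E)$ with $E=S^{1/2}$, the constraints are convex and $\Psi$ is strictly convex. By symmetry, the optimal $v$ lies in the span of the $a_i$, and the optimal $E$ is the identity on the orthogonal complement of that span. This leaves $O(\Lambda^2)$ variables.

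If $\Phi_t\le\Lambda$, then at the optimum $\|v\|^2\le\Lambda$ and the eigenvalues of $S$ lie in $[e^{-\Lambda-1},2\Lambda+2]$. Shrinking $E$ by a factor $1-1/\operatorname{poly}(\Lambda)$ gives the center of a ball of radius $e^{-O(\Lambda)}$ consisting of feasible, $1/50$-optimal points. The ellipsoid method therefore finds a feasible, $1/50$-optimal point in $\operatorname{poly}(\Lambda)$ operations. If it finds no feasible point of value at most $\Lambda+1/50$, then $\Phi_t>\Lambda$. ∎
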